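\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\dD}{\mathrm{d}_{\mathbb{D}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Chaos of Planar Linear Inclusion Systems\\ under a Prescribed Switching Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonsingular matrices $S_1,\dots,S_K$, Dai, Huang, Huang and Xiao call a switching law $\sigma\colon\mathbb N\to\{1,\dots,K\}$ chaotic if every nonzero solution of $x_n=S_{\sigma(n)}x_{n-1}$ satisfies
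\[
\liminf_{n\to\infty}\|x_n\|=0\qquad\text{and}\qquad\limsup_{n\to\infty}\|x_n\|=\infty .
\]
They fix the matrices and vary the law. We fix the law and vary the matrices. We prove that $\sigma$ is not eventually periodic if and only if a Baire generic system in $\mathrm{SL}(2,\R)^K$ either is uniformly hyperbolic along $\sigma$ or makes $\sigma$ chaotic. Consequently a law that contains all powers of some word is chaotic for some planar system, unless it is eventually periodic. For $2\times2$ matrices of positive determinant we give a criterion for chaos that is necessary and sufficient on a residual set. Among these systems, the ones making $\sigma$ chaotic form a Lebesgue null set exactly when every letter has a frequency in $\sigma$. The analogous dichotomy between domination and chaos fails in $\mathrm{SL}(d,\R)^2$ for every $d\ge3$.
\end{abstract}

\section{Introduction}\label{sec1}

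A single linear map of a finite-dimensional space has no chaotic orbits, but switching among finitely many linear maps can produce them. Dai, Huang, Huang and Xiao \cite{DHHX} made this precise in the spirit of Li and Yorke. Their chaos is a property of a pair, formed by a tuple of matrices and a switching law, and they construct laws that suit given matrices. A law may, however, be imposed from outside, so that only the matrices can be adjusted. That is the situation studied here.

\subsection{Basic concepts}

Let $K\ge2$ and let $\bS=(S_1,\dots,S_K)$ be a tuple of nonsingular real $d\times d$ matrices, which we call a \emph{system}. A \emph{switching law} is a map $\sigma\colon\mathbb N\to\{1,\dots,K\}$, where $\mathbb N=\{1,2,\dots\}$. Put
\[
P_{m,n}=S_{\sigma(n)}\cdots S_{\sigma(m+1)}\quad(0\le m\le n),\qquad P_n=P_{0,n},
\]
so that the trajectory of an initial state $x$ is $(P_nx)_{n\ge0}$. Norms are Euclidean, $\|A\|_{\co}=\min_{\|x\|=1}\|Ax\|$, and $\rho(A)$ is the spectral radius. For a nonempty word $w=(k_1,\dots,k_r)$ we write $S_w=S_{k_r}\cdots S_{k_1}$. A set is \emph{residual} if its complement is meagre.

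\begin{defn}[\cite{DHHX}]\label{def:chaos}
The law $\sigma$ is \emph{chaotic} for $\bS$ if $\liminf_n\|P_nx\|=0$ and $\limsup_n\|P_nx\|=\infty$ for every $x\ne0$.
\end{defn}

The main theorem of \cite{DHHX} says that the chaotic laws are residual whenever $\|S_w\|<1<\|S_{w'}\|_{\co}$ for two words $w,w'$. In the opposite direction, an eventually periodic law is chaotic for no system; see \cite[Proposition 2.2]{DHHX} and \cite[Proposition 3.2]{DHHX2}.

The same authors compare their definition with one of Balde and Jouan \cite{BJ}, which involves the law alone. A law that is nonchaotic in the sense of Balde and Jouan contains arbitrarily long runs of one letter \cite[Lemma 2.3]{DHHX}. Nevertheless one such law, with rapidly growing runs, is chaotic for a pair of scalar matrices \cite[Lemma 2.4]{DHHX}. This comparison suggests the following question.

\begin{quote}
\emph{Given an arbitrary law $\sigma$, for which systems is it chaotic, and how large is the set of these systems?}
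\end{quote}

We consider the two spaces of planar systems
\[
\G=\{A\in\R^{2\times2}:\det A>0\}^K,\qquad \G_1=\mathrm{SL}(2,\R)^K .
\]
In both we determine the set in question up to a meagre set, and in $\G$ we decide when it has measure zero. The answer involves a standard notion.

\begin{defn}\label{def:dom}
A system $\bS\in\G$ is \emph{dominated along $\sigma$} if there are $c>0$ and $\tau>1$ such that
\[
\|P_{m,n}\|\ge c\,\tau^{n-m}\|P_{m,n}\|_{\co}\qquad\text{for all }0\le m\le n .
\]
For $\bS\in\G_1$ this property is also called uniform hyperbolicity along $\sigma$.
\end{defn}

Call $\bS\in\G$ \emph{separated} if the matrices $S_k^{\mathsf T}S_k/\det S_k$ are pairwise distinct. In $\G$ and in $\G_1$, the remaining systems form a closed, nowhere dense set of measure zero. Let $R_t$ be the rotation through the angle $t$, and write $R_t\bS=(R_tS_1,\dots,R_tS_K)$.

\subsection{Main statements}

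An area-preserving system has neither a contracting nor an expanding word, so the criterion of \cite{DHHX} never applies to it. If it is dominated along $\sigma$, then $\sigma$ is not chaotic for it (Lemma~\ref{lem:BC}). Our main result says that generically this is the only obstruction, for every law that is not eventually periodic.

\begin{theorem}\label{thm:main}
For a switching law $\sigma$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma$ is not eventually periodic.
\item[(b)] For every separated $\bS\in\G_1$ there is a residual set of $t\in\R$ for which either $R_t\bS$ is dominated along $\sigma$, or $\sigma$ is chaotic for $R_t\bS$.
\item[(c)] There is a residual set of $\bS\in\G_1$ for which either $\bS$ is dominated along $\sigma$, or $\sigma$ is chaotic for $\bS$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:powers}
Suppose that all powers of some word $w$ occur in $\sigma$. Then $\sigma$ is chaotic for some system if and only if it is not eventually periodic. In that case it is chaotic for a residual subset of the nonempty open set $\{\bS\in\G_1:|\operatorname{tr}S_w|<2\}$.

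In particular, every law that is nonchaotic in the sense of Balde and Jouan, and is not eventually constant, is chaotic for some system in $\G_1$.
\end{cor}

For systems that need not preserve area we use the exponents
\[
\lambda_-=\liminf_{n\to\infty}\frac{\log\|P_n\|}{n},\qquad
\lambda_+=\limsup_{n\to\infty}\frac{\log\|P_n\|}{n},\qquad
\lambda_{\co}=\limsup_{n\to\infty}\frac{\log\|P_n\|_{\co}}{n}.
\]
We say that $\sigma$ \emph{has letter frequencies} if $p_k=\lim_n\frac1n\#\{i\le n:\sigma(i)=k\}$ exists for every $k$.

\begin{theorem}\label{thm:GL}
Let $\sigma$ be a law that is not eventually periodic. The following statements hold for all $\bS$ in a residual subset of $\G$.
\begin{enumerate}
\item[(1)] If $\bS$ is dominated along $\sigma$, then $\sigma$ is chaotic for $\bS$ if and only if $\lambda_-<0<\lambda_{\co}$.
\item[(2)] If $\bS$ is not dominated along $\sigma$, then $\limsup_n\frac1n\log\|P_nx\|=\lambda_+$ for every $x\neq0$, and $\sigma$ is chaotic for $\bS$ if and only if $\lambda_-<0<\lambda_+$.
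\item[(3)] If $\sigma$ has letter frequencies, then $\sigma$ is chaotic for $\bS$ if and only if $\bS$ is not dominated along $\sigma$ and
\[
\sum_{k=1}^Kp_k\log\det S_k<0<\lambda_+ .
\]
\end{enumerate}
\end{theorem}

Lebesgue measure detects a different property of the law.

\begin{theorem}\label{thm:measure}
If $\sigma$ has letter frequencies, the set of $\bS\in\G$ for which $\sigma$ is chaotic has Lebesgue measure zero. Otherwise this set has nonempty interior.
\end{theorem}

Theorem~\ref{thm:main} resembles the Ma\~n\'e--Bochi dichotomy between uniform hyperbolicity and zero exponents \cite{Bo}. There the cocycle varies in an infinite-dimensional space, so it can be perturbed along a chosen orbit segment. Bochi and Fayad \cite{BF} treat finitely many matrices, but perturb the base dynamics. In our setting there are finitely many parameters, and a change of $S_k$ acts at every occurrence of the letter $k$. Planar chaos without contracting or expanding words appears in \cite[Theorem 1.3]{DHHX2}, for a dense set of laws adapted to a given system that contains an irrational rotation.

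The closest results we know for a fixed sequence and a varying parameter come from random products and spectral theory. Gordon \cite{Go} and del Rio, Makarov and Simon \cite{DMS} showed that a generic energy in the essential spectrum of a half-line Schr\"odinger operator is not an eigenvalue for any boundary condition. Gorodetski and Kleptsyn \cite{GK} studied monotone, nonuniformly hyperbolic families of i.i.d.\ products in $\mathrm{SL}(2,\R)$. They proved that, almost surely, $\lambda_-=0<\lambda_+$ for generic parameters, and they analysed the growth of individual vectors. For almost every i.i.d.\ law, Theorem~\ref{thm:GL} is thus close to their results. For ergodic Schr\"odinger cocycles, Goldsheid and Sodin \cite{GS} obtained polynomial bounds on the norms of the products, along subsequences, at generic energies in the spectrum.

Theorem~\ref{thm:main} assumes no randomness or recurrence of the law. Its conclusion, that \emph{every} trajectory comes arbitrarily close to the origin, cannot follow from an upper bound on $\|P_n\|$, because $\|P_n\|\ge1$ in $\mathrm{SL}(2,\R)$.

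\subsection{Outline}

Section~\ref{sec2} collects elementary facts. In Section~\ref{sec3} we attach a bounded holomorphic function to a law, and relate its boundary behaviour to periodicity and domination. That section adapts known ideas from spectral theory. The main new step is the winding argument of Section~\ref{sec4}, which gives Theorem~\ref{thm:main}. Theorems~\ref{thm:GL} and~\ref{thm:measure} are proved in Section~\ref{sec5}, which ends with a counterexample in dimensions $d\ge3$.

\section{Nonchaotic systems and the disc model}\label{sec2}

\subsection{Two general facts}

\begin{lem}\label{lem:BC}
In any dimension, if $\lambda_->0$ then $\sigma$ is not chaotic for $\bS$.
\end{lem}

\begin{proof}
The points $x$ of the unit ball with $\|P_nx\|<1$ lie in a slab of width $2/\|P_n\|$. These widths are summable. By the Borel--Cantelli lemma, $\liminf_n\|P_nx\|\ge1$ for almost every $x$ in the ball.
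\end{proof}

Define the smallest upper exponent of a trajectory by
\[
\chi=\inf_{x\ne0}\ \limsup_{n\to\infty}\frac1n\log\|P_nx\|,\qquad\text{so that}\qquad\lambda_{\co}\le\chi\le\lambda_+ .
\]
Given numbers $c_n$, the condition ``some unit vector $x$ has $\|P_nx\|\le c_n$ for all $n$'' is closed in $\bS$, by compactness of the sphere. The same holds with the inequality reversed. It follows that chaos of $\sigma$ is a $G_\delta$ condition on $\bS$ and that $\chi$ is a Borel function. Domination is an $F_\sigma$ condition. Hence the next lemma applies to all the sets that we shall meet.

\begin{lem}\label{lem:KU}
Let $\varphi_t$ be the flow $\bS\mapsto R_t\bS$ on $\G$ or $\G_1$, or the flow $\bS\mapsto e^t\bS$ on $\G$. Let $E$ be a Borel set such that $\{t:\varphi_t\bS\in E\}$ is meagre for every separated $\bS$. Then $E$ is meagre. The same holds with ``null'' in place of ``meagre''.
\end{lem}

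\begin{proof}
By the Kuratowski--Ulam theorem \cite[Theorem 8.41]{Ke}, the set $\{(t,\bS):\varphi_t\bS\in E\}$ is meagre, and therefore so is $\varphi_t^{-1}E$ for some $t$. Since $\varphi_t$ is a diffeomorphism, $E$ is meagre. For null sets use Fubini's theorem instead.
\end{proof}

\subsection{The action on the hyperbolic disc}

Let $\D$ be the open unit disc, $\T$ its boundary, and $\mu$ normalized arc length on $\T$. Let $\dD$ be the distance of the metric $2|dw|/(1-|w|^2)$. Arcs are always nondegenerate.

Identify $\R^2$ with $\mathbb C$, and represent the line through $v\ne0$ by $[v]=v/\bar v\in\T$. A matrix $A\in\mathrm{SL}(2,\R)$ has the form $Av=av+b\bar v$ with $|a|^2-|b|^2=1$. The automorphism $\hat A(w)=(aw+b)/(\bar bw+\bar a)$ of $\D$ satisfies $[Av]=\hat A([v])$. Since $\|Av\|/\|v\|=|a[v]+b|$ and $\hat A^{-1}(0)=-b/a$, we have
\begin{equation}\label{eq:B}
\frac{\|Av\|^2}{\|v\|^2}=\frac1{|\hat A'([v])|}=B\bigl([v],\hat A^{-1}(0)\bigr),
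\qquad\text{where}\quad B(\xi,w)=\frac{|\xi-w|^2}{1-|w|^2}.
\end{equation}
In particular $\log\|A\|^2=\dD(0,\hat A^{-1}(0))$. For $\xi\in\T$, the function $\log B(\xi,\cdot)$ is the Busemann function at $\xi$. It vanishes at $0$, is $1$-Lipschitz for $\dD$, and decreases at unit speed along every geodesic ray ending at $\xi$.

\begin{lem}\label{lem:domchi}
If $\bS\in\G$ is dominated along $\sigma$, then $\chi=\lambda_{\co}$.
\end{lem}

\begin{proof}
It is enough to find a unit vector $v$ with $\|P_nv\|\le C\|P_n\|_{\co}$ for all $n$. For this purpose we may rescale each $S_k$ to have determinant one. The points $w_n=\hat P_n^{-1}(0)$ satisfy $\dD(w_m,w_n)=\log\|P_{m,n}\|^2$, so they form a quasi-geodesic ray. They therefore stay at bounded distance from the geodesic ray joining $0$ to some $\xi\in\T$ \cite[Chapter III.H]{BH}. Thus $\log B(\xi,w_n)=-\dD(0,w_n)+O(1)$. By \eqref{eq:B}, a unit vector with $[v]=\xi$ has $\|P_nv\|\le C\|P_n\|^{-1}=C\|P_n\|_{\co}$.
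\end{proof}

\section{The Schur function of a switching law}\label{sec3}

Fix $\bS\in\G_1$ and a law $\sigma$. For $z=e^{-2it}\in\T$, the \emph{system at $z$} means $R_t\bS$, and $P_n(z)$ denotes its products. These matrices are determined by $z$ up to sign, which affects neither norms nor directions. Let $\mathcal D\subset\T$ be the \emph{interior} of the set of $z$ at which the system is dominated along $\sigma$.

We let $z$ enter the disc, as in Herman's method \cite{He}. The resulting construction is a form of the Schur algorithm; see \cite{Si}. For $|z|\le1$ and $w\in\D$ put
\[
M_k^z(w)=\hat S_k^{-1}(zw),\qquad N_k^z(w)=z\,\overline{\hat S_k(\bar w)},\qquad
q_k=\hat S_k^{-1}(0),\qquad\kappa=\max_k\dD(0,q_k).
\]
Both maps are holomorphic in $(z,w)$ and $|z|$-Lipschitz in $w$ for $\dD$. For $|z|\le r<1$ they send $\D$ into a compact subset of $\D$ that depends only on $r$ and $\bS$. By \eqref{eq:B}, the points $q_k$ are distinct when $\bS$ is separated. Define
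\[
f_n(z)=M^z_{\sigma(1)}\circ\dots\circ M^z_{\sigma(n)}(0),\qquad
b_n(z,w)=N^z_{\sigma(n)}\circ\dots\circ N^z_{\sigma(1)}(w).
\]
As functions of $z$ these are rational, and they map $\overline\D$ into $\D$. For $z\in\T$ the matrix $R_tS_k$ acts by $w\mapsto\bar z\hat S_k(w)$, which is the inverse of $M_k^z$. Consequently, for $z\in\T$ and every unit vector $v$,
\begin{equation}\label{eq:fn}
\|P_n(z)v\|^2=B([v],f_n(z)),\qquad \dD(f_n(z),f_{n+1}(z))\le\kappa,
\end{equation}
and
\begin{equation}\label{eq:bn}
\overline{\widehat{P_n(z)}(w)}=b_n(z,\bar w).
\end{equation}

By the contraction property, for every law $\omega$ the limit
\[
f_\omega(z)=\lim_{n\to\infty}M^z_{\omega(1)}\circ\dots\circ M^z_{\omega(n)}(0)
\]
exists locally uniformly in $\D$. It is a holomorphic self-map of $\D$, it depends continuously on $\omega$ in the product topology, and $f_\omega(0)=q_{\omega(1)}$. We call $f=f_\sigma=\lim f_n$ the \emph{Schur function} of $\sigma$. Let $F_m$ be the Schur function of the shifted law $\sigma(m+\cdot)$. Then $F_0=f$ and
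\begin{equation}\label{eq:rec}
zF_{m+1}(z)=\hat S_{\sigma(m+1)}(F_m(z)).
\end{equation}
At each $z\in\T$ where $f$ has a radial limit, so does every $F_m$, and
\begin{equation}\label{eq:Fm}
F_m(z)=\widehat{P_m(z)}(f(z)).
\end{equation}
The function $f$ is called \emph{inner} if $|f|=1$ almost everywhere on $\T$.

The first lemma is the counterpart of Remling's theorem \cite[Theorem 1.1]{Re} that a finitely valued potential with some absolutely continuous spectrum is eventually periodic. Its proof follows the scheme of \cite{Re}, which rests on work of Breimesser and Pearson \cite{BP}; see \cite{BRZ} for the unit circle. We give the argument in the form needed here.

\begin{lem}\label{lem:inner}
If $\bS$ is separated and $\sigma$ is not eventually periodic, then $f$ is inner.
\end{lem}

\begin{proof}
Suppose that $E=\{z\in\T:|f(z)|<1\}$ has positive measure. Call $\omega\colon\mathbb Z\to\{1,\dots,K\}$ a \emph{limit} of $\sigma$ if there are $m_j\to\infty$ with $\sigma(m_j+i)\to\omega(i)$ for every $i\in\mathbb Z$. Let $\omega^+$ and $\omega^-$ be its restrictions to $i\ge1$ and $i\le0$. By the contraction property, for every $w\in\D$,
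\[
F_{m_j}(z)\to f_{\omega^+}(z),\qquad
b_{m_j}(z,w)\to b_{\omega^-}(z):=\lim_{n\to\infty}N^z_{\omega(0)}\circ\dots\circ N^z_{\omega(-n)}(0),
\]
locally uniformly in $z\in\D$. These functions are bounded by $1$, so their boundary values converge weakly in $L^2(\T)$.

Fix $\varepsilon>0$ and $w\in\D$, and let $E_w=\{z\in E:\dD(\overline{f(z)},w)<\varepsilon\}$. For $z\in\T$ the map $b_m(z,\cdot)$ is an isometry of $\dD$. So \eqref{eq:bn} and \eqref{eq:Fm} give
\[
\bigl|\overline{F_m(z)}-b_m(z,w)\bigr|\le\varepsilon\qquad(z\in E_w,\ m\ge1).
\]
This bound passes to weak limits. Hence $|\overline{f_{\omega^+}}-b_{\omega^-}|\le\varepsilon$ almost everywhere on $E_w$. Countably many sets $E_w$ cover $E$, and $\varepsilon$ is arbitrary, so
\[
\overline{f_{\omega^+}}=b_{\omega^-}\quad\text{almost everywhere on }E .
\]
A bounded holomorphic function is determined by its boundary values on a set of positive measure. Therefore two limits with the same $\omega^-$ have the same $f_{\omega^+}$. They then have the same $q_{\omega(1)}=f_{\omega^+}(0)$, and so the same letter $\omega(1)$.

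It follows that there is $L$ with the following property: if $m,m'\ge L$ and $\sigma(m-i)=\sigma(m'-i)$ for $0\le i<L$, then $\sigma(m+1)=\sigma(m'+1)$. Indeed, violating pairs for all $L$ would produce, along a subsequence, two limits with the same $\omega^-$ and different $\omega(1)$.

There are finitely many words of length $L$, so some indices $L\le m<m'$ satisfy the hypothesis of this property. By induction, $\sigma(m+i)=\sigma(m'+i)$ for all $i\ge1$. Thus $\sigma$ is eventually periodic, a contradiction.
\end{proof}

The second lemma corresponds to one direction of Johnson's theorem \cite{Jo}, which relates gaps in the spectrum to uniform hyperbolicity.

\begin{lem}\label{lem:gap}
Let $f$ be inner, let $h$ be an automorphism of $\D$, and let $z_0\in\T$. If $|h\circ f|$ is bounded away from zero on the part of $\D$ near $z_0$, then $z_0\in\mathcal D$.
\end{lem}

\begin{proof}
An inner function that is bounded away from zero near a boundary point extends holomorphically across that point \cite[Chapter II, \S6]{Ga}. This applies to $h\circ f$, and hence $f$ extends too. Choose a closed arc $I\ne\T$, with $z_0$ in its interior, such that $f$ is holomorphic near $I$ and its argument varies by less than $2\pi$ along $I$.

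By \eqref{eq:rec}, every $F_m$ is holomorphic near $I$ and unimodular on $I$. Since $|F_m|<1$ in $\D$, the Cauchy--Riemann equations show that on $I$
\[
\frac{d}{ds}\arg F_m(e^{is})=|F_m'(e^{is})|=:D_m(e^{is}).
\]
Differentiating the arguments in \eqref{eq:rec} gives
\begin{equation}\label{eq:D}
1+D_{m+1}=|\hat S_{\sigma(m+1)}'(F_m)|\,D_m .
\end{equation}

We first bound $D_m$ uniformly in $m$. Suppose that $\arg F_m$ increases by less than $2\pi$ along $I$. Then so does $\arg\hat S_{\sigma(m+1)}(F_m)$, because $\hat S_{\sigma(m+1)}$ is an orientation-preserving homeomorphism of $\T$. By \eqref{eq:rec}, the increase of $\arg F_{m+1}$ is smaller still. By induction, each $F_m$ omits some value $\eta_m\in\T$ on $I$.

The function $G_m=(\eta_m+F_m)/(\eta_m-F_m)$ has positive real part in $\D$. It is holomorphic near $I$ and purely imaginary on $I$. In its Herglotz representation
\[
G_m(z)=i\beta_m+\int_\T\frac{\zeta+z}{\zeta-z}\,d\nu_m(\zeta),
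\]
the positive measure $\nu_m$ therefore vanishes on the interior of $I$. Its mass is $\operatorname{Re}G_m(0)\le e^\kappa$, because $F_m(0)$ is one of the $q_k$. Fix $z$ in the interior of $I$, at Euclidean distance $\varepsilon$ from $\T\setminus I$. Then
\[
D_m(z)=\tfrac12|\eta_m-F_m(z)|^2\,|G_m'(z)|\le4e^\kappa\varepsilon^{-2}=:C\qquad(m\ge0).
\]

Now take $v\neq0$ with $[v]=f(z)$, and put $v_m=P_m(z)v$. By \eqref{eq:Fm}, $[v_m]=F_m(z)$. Equations \eqref{eq:B} and \eqref{eq:D} give, at the point $z$,
\[
(1+D_{m+1})\|v_{m+1}\|^2=D_m\|v_m\|^2\le\frac{C}{1+C}\,(1+D_m)\|v_m\|^2 .
\]
Hence, for $m\le n$,
\[
\frac{\|P_{m,n}(z)\|_{\co}}{\|P_{m,n}(z)\|}=\|P_{m,n}(z)\|_{\co}^2\le\frac{\|v_n\|^2}{\|v_m\|^2}\le(1+C)\Bigl(\frac C{1+C}\Bigr)^{n-m}.
\]
So the system is dominated at every interior point of $I$, and $z_0\in\mathcal D$.
\end{proof}

The last lemma of this section will be used only in Section~\ref{sec5}.

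\begin{lem}\label{lem:tempered}
Let $f$ be inner. For almost every $z\in\T$, a unit vector $v(z)$ with $[v(z)]=f(z)$ satisfies $\|P_n(z)v(z)\|=O(n)$.
\end{lem}

\begin{proof}
Let $n\ge1$ and write $b_n=b_n(\cdot,0)$. Apply \eqref{eq:B} to the matrix $P_n^{-1}$ and the vector $P_nv$. With \eqref{eq:bn}, \eqref{eq:Fm} and $|F_n|=1$, this gives
\[
\|P_nv\|^2=\frac{1-|b_n|^2}{|F_n-\bar b_n|^2}=\operatorname{Re}\frac{1+b_nF_n}{1-b_nF_n}
\]
almost everywhere on $\T$. The last fraction is bounded and holomorphic in $\D$, and it equals $1$ at the origin because $b_n(0)=0$. Thus $\int\|P_nv\|^2\,d\mu=1$. It follows that $\sum_nn^{-2}\|P_nv\|^2<\infty$ almost everywhere.
\end{proof}

\section{Aperiodicity implies generic chaos or domination}\label{sec4}

We keep the notation of Section~\ref{sec3}. By \eqref{eq:fn}, a trajectory stays away from the origin exactly when the sequence $(f_n(z))_{n\ge0}$ avoids a horodisc based at its initial direction. The sequence then cannot wind around a point deep inside that horodisc. We convert this bound on winding in time into a bound on winding in the parameter, and then into a bound on a number of zeros. The initial vector is allowed to depend on the parameter in an arbitrary way.

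\begin{lem}\label{lem:wind}
Let $f$ be inner, let $I\subset\T$ be a closed arc, and let $c>0$. Suppose that for each $z\in I$ there is a unit vector $v$ with $\|P_n(z)v\|^2\ge c$ for all $n\ge0$. Then $I\cap\mathcal D\neq\emptyset$.
\end{lem}

\begin{proof}
\emph{Step 1: a common point in the horodiscs.}
The curves $f_n(\T)$ have zero area. For each $\xi\in\T$ we can therefore choose $p\in\D$, lying on none of them, with
\begin{equation}\label{eq:deep}
B(\xi,p)<ce^{-\kappa-1}.
\end{equation}
This inequality persists for nearby $\xi$. So $\T$ is covered by finitely many closed arcs $J$, on each of which \eqref{eq:deep} holds with a single such point $p$.

For each $J$, consider the set of $z\in I$ for which some $\xi\in J$ satisfies
\begin{equation}\label{eq:avoid}
B(\xi,f_n(z))\ge c\qquad\text{for all }n\ge0 .
\end{equation}
These finitely many sets are closed, and they cover $I$ by \eqref{eq:fn}. One of them contains a closed arc different from $\T$, which we rename $I$. We now have one point $p$ such that, for every $z\in I$, some $\xi=\xi_z$ satisfies both \eqref{eq:deep} and \eqref{eq:avoid}.

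Choose an automorphism $h$ of $\D$ with $h(p)=0$, and put
\[
g_n=h\circ f_n,\qquad u_n=-\log|g_n|\ge0,\qquad \ell=-\log\tanh\tfrac12 .
\]
Each $g_n$ is holomorphic near $\overline\D$ and has no zero on $\T$.

\smallskip
\emph{Step 2: bounded winding on $I$.}
For $z\in I$, join the points $f_0(z)=0,f_1(z),f_2(z),\dots$ by geodesic segments run at constant speed. This defines a continuous map $\gamma\colon[0,\infty)\times I\to\D$ with $\gamma(n,z)=f_n(z)$. Each segment has length at most $\kappa$, so $B(\xi_z,\gamma(y,z))\ge ce^{-\kappa}$ for all $y$. On the geodesic ray from $p$ to $\xi_z$ we have $B(\xi_z,\cdot)<ce^{-\kappa-1}$. Hence the path $\gamma(\cdot,z)$ stays at distance at least $1$ from that ray.

The map $h$ sends the ray to a radius of $\D$. Thus $|h\circ\gamma|\ge\tanh\frac12$, and for each $z$ the path $h\circ\gamma(\cdot,z)$ misses a radius. Since $[0,\infty)\times I$ is simply connected, the function $(h\circ\gamma)/h(0)$ has a continuous argument $\alpha$ with $\alpha(0,\cdot)=0$. For fixed $z$, the continuous function $\alpha(\cdot,z)$ omits a coset of $2\pi\mathbb Z$. Therefore
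\begin{equation}\label{eq:onI}
u_n(z)\le\ell,\qquad|\alpha(n,z)|<2\pi\qquad(z\in I,\ n\ge0).
\end{equation}

From now on let $n\ge1$. The value $f_n(0)=q_{\sigma(1)}$ is also the value of the constant function $f_1$, so \eqref{eq:onI} gives $u_n(0)\le\ell$. Let $Z_n$ be the finite list of zeros of $g_n$ in $\D$, counted with multiplicity. Jensen's formula reads
\begin{equation}\label{eq:jensen}
\sum_{a\in Z_n}\log\frac1{|a|}+\int_\T u_n\,d\mu=u_n(0)\le\ell .
\end{equation}

\smallskip
\emph{Step 3: counting zeros near $I$.}
Take a smooth function $\phi\ge0$ on $\T$ that is supported in the interior of $I$ and equals $1$ at some point $z_1$. Its harmonic extension $H\ge0$ is smooth on $\overline\D$. In polar coordinates $re^{is}$, the Cauchy--Riemann equations give $\partial_r\log|g_n|=\partial_s\alpha(n,e^{is})$ on $I$. Green's identity, followed by an integration by parts, yields
\begin{align*}
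\sum_{a\in Z_n}H(a)
&=\int_\T\bigl(H\,\partial_r\log|g_n|-\log|g_n|\,\partial_rH\bigr)\,d\mu\\
&=-\int_I\alpha(n,\cdot)\,\partial_s\phi\,d\mu+\int_\T u_n\,\partial_rH\,d\mu\\
&\le2\pi\max_\T|\partial_s\phi|+\ell\max_\T|\partial_rH| .
\end{align*}
The last line uses \eqref{eq:onI} and \eqref{eq:jensen}, and it does not depend on $n$.

Choose an open Euclidean disc $V$ centred at $z_1$, with $V\cap\T\subset I$ and $H\ge\frac12$ on $V\cap\D$. The number of points of $Z_n$ in $V$ is bounded independently of $n$. Along a subsequence, their number is constant and they converge to finitely many limit points. Pick $z_0\in V\cap\T$ different from these limits. There is then a disc $U\subset V$, centred at $z_0$ and of some radius $2\varepsilon$, such that $Z_n\cap U=\emptyset$ for infinitely many $n$.

\smallskip
\emph{Step 4: a lower bound near $z_0$.}
Take such an $n$, and let $z\in\D$ satisfy $|z-z_0|<\varepsilon$. The Poisson--Jensen formula is
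\[
u_n(z)=\sum_{a\in Z_n}\log\Bigl|\frac{1-\bar az}{z-a}\Bigr|+\int_\T\frac{1-|z|^2}{|\zeta-z|^2}\,u_n(\zeta)\,d\mu(\zeta).
\]
For $a\in Z_n$ we have $|z-a|\ge\varepsilon$, whence
\[
\log\Bigl|\frac{1-\bar az}{z-a}\Bigr|
=\frac12\log\Bigl(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Bigr)
\le\frac{1-|a|^2}{2\varepsilon^2}\le\frac1{\varepsilon^2}\log\frac1{|a|}.
\]
The part of the integral over $\T\cap U$ is at most $\ell$, by \eqref{eq:onI}. On $\T\setminus U$ the kernel is at most $\varepsilon^{-2}$. Together with \eqref{eq:jensen}, these estimates give $u_n(z)\le\ell(1+\varepsilon^{-2})$.

Letting $n\to\infty$ along the subsequence, we find that $|h\circ f|\ge\exp(-\ell(1+\varepsilon^{-2}))$ near $z_0$. Lemma~\ref{lem:gap} now shows that $z_0\in I\cap\mathcal D$.
\end{proof}

We can now prove the main theorem and its corollary.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and let $\bS\in\G_1$ be separated. By Lemma~\ref{lem:inner}, $f$ is inner. For $j\in\mathbb N$, let $X_j$ be the set of $z\in\T\setminus\mathcal D$ for which some unit vector $v$ has $\|P_n(z)v\|^2\ge1/j$ for all $n\ge0$. This set is closed, and by Lemma~\ref{lem:wind} it contains no arc. So $\bigcup_jX_j$ is meagre.

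Let $z\notin\mathcal D\cup\bigcup_jX_j$. Every $x\ne0$ has $\inf_n\|P_n(z)x\|=0$. As the matrices are invertible, this means that $\liminf_n\|P_n(z)x\|=0$. Given $x\ne0$, choose $y$ linearly independent of $x$. Preservation of area gives
\[
0<|\det(x,y)|\le\|P_n(z)x\|\,\|P_n(z)y\| .
\]
Since $\liminf_n\|P_n(z)y\|=0$, we obtain $\limsup_n\|P_n(z)x\|=\infty$. Thus $\sigma$ is chaotic for the system at $z$, and (b) follows.

Lemma~\ref{lem:KU} shows that (b) implies (c).

Finally, suppose that $\sigma$ is eventually periodic, with repeating word $w$. The open set $\{\bS\in\G_1:|\operatorname{tr}S_w|<2\}$ is nonempty, because it contains $(R_t,\dots,R_t)$ for small $t>0$. On this set $S_w$ is conjugate to a rotation, so the products $P_n$ are bounded. Neither domination nor chaos occurs there, and (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
Eventually periodic laws are never chaotic, as recalled in Section~\ref{sec1}. Suppose that $\sigma$ is not eventually periodic. If $\bS\in\G_1$ and $|\operatorname{tr}S_w|<2$, the powers of $S_w$ are bounded, and they occur among the $P_{m,n}$ with $n-m$ arbitrarily large. So $\bS$ is not dominated along $\sigma$, and Theorem~\ref{thm:main}(c) gives the asserted residual set.

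A law that is nonchaotic in the sense of Balde and Jouan contains all powers of one letter \cite[Lemma 2.3]{DHHX}. If such a law is eventually periodic, it is eventually constant. This proves the last assertion.
\end{proof}

\begin{example}
Let $\sigma(n)=2$ if $n$ is prime, and $\sigma(n)=1$ otherwise. Then $\sigma$ is chaotic for
\[
S_1=R_t,\qquad S_2=R_t\begin{pmatrix}2&0\\0&1/2\end{pmatrix}
\]
for a residual set of angles $t$. Indeed, the system is separated, and the long gaps between primes rule out both eventual periodicity and domination. The same conclusion holds with the primes replaced by any infinite subset of $\mathbb N$ with unbounded gaps.
\end{example}

\section{Beyond area-preserving planar systems}\label{sec5}

\subsection{Positive determinants}

For $\bS\in\G$, let $\tilde\bS\in\G_1$ consist of the matrices $S_k/\sqrt{\det S_k}$, and put $\Delta_n=\sqrt{\det P_n}$. The products of $\tilde\bS$ are $P_n/\Delta_n$. Separation and domination are the same for $\bS$ and for $\tilde\bS$. In this subsection $f$ and $\mathcal D$ are those of $\tilde\bS$, while $P_n(z)$, $\chi(z)$ and $\lambda_+(z)$ refer to $R_t\bS$.

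When area is not preserved, the unboundedness of all trajectories needs its own argument. We use the Brelot--Cartan theorem \cite[\S3.4]{Ra} in the following form. If a sequence of subharmonic functions on $\mathbb C$ is locally uniformly bounded above, then its upper limit agrees with the upper semicontinuous regularization of that limit outside a Borel polar set. Such a set meets $\R$ in a Lebesgue null set.

\begin{lem}\label{lem:equal}
Let $\bS\in\G$ be separated, and suppose that $\sigma$ is not eventually periodic. Then the set $\{z\in\T\setminus\mathcal D:\chi(z)<\lambda_+(z)\}$ is meagre.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:inner}, $f$ is inner. Let $a<b$ be rational, let $C\in\mathbb N$, and let $J$ be the closed upper or lower half of $\T$. Let $Y$ be the set of $z\notin\mathcal D$ for which $\lambda_+(z)>b$ and
\begin{equation}\label{eq:slow}
\text{some unit vector $v$ with $[v]\in J$ satisfies }\|P_n(z)v\|\le Ce^{an}\text{ for all }n .
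\end{equation}
These countably many sets cover the set in the statement. It is enough to show that each is nowhere dense.

Suppose that $Y$ is dense in an open arc $I$. Then $I\cap\mathcal D=\emptyset$, since $\mathcal D$ is open. Condition \eqref{eq:slow} is closed, so it holds throughout $I$.

The matrix $R_t$ is an entire function of $t$. The functions
\[
t\longmapsto\frac1n\log\|R_tS_{\sigma(n)}\cdots R_tS_{\sigma(1)}\|
\]
are therefore subharmonic on $\mathbb C$, and they are at most $|\operatorname{Im}t|+\log\max_k\|S_k\|$. Their upper limit exceeds $b$ on a dense subset of the real parameters corresponding to $I$. So its regularization is at least $b$ at all these parameters. By the Brelot--Cartan theorem, $\lambda_+\ge b$ almost everywhere on $I$.

Take $z\in I$ at which $\lambda_+(z)\ge b$ and the conclusion of Lemma~\ref{lem:tempered} holds. We claim that $f(z)\in J$. If not, the vector of that lemma and the vector of \eqref{eq:slow} form a basis, and so
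\[
\|P_n(z)\|\le C'(e^{an}+n\Delta_n)
\]
for some $C'$. Moreover, \eqref{eq:slow} gives $\Delta_n^2=\|P_n(z)\|\,\|P_n(z)\|_{\co}\le Ce^{an}\|P_n(z)\|$. The numbers $y_n=e^{-an}\|P_n(z)\|$ thus satisfy $y_n\le C'(1+n\sqrt{Cy_n})$. Hence $y_n=O(n^2)$ and $\lambda_+(z)\le a$, which is false. This proves that $f\in J$ almost everywhere on $I$.

Choose a continuous function $\psi\ge0$ on $\T$ that vanishes on $J$ but not identically, and let $\Psi$ be its harmonic extension. The bounded harmonic function $\Psi\circ f$ is the Poisson integral of $\psi\circ f$, which vanishes almost everywhere on $I$. So $\Psi\circ f$ tends to $0$ at every point of $I$. Since $\Psi(0)>0$, the function $|f|$ is bounded away from zero near each point of $I$. Lemma~\ref{lem:gap} gives $I\subset\mathcal D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GL}]
Let $\mathcal R$ be the set of $\bS\in\G$ with the following two properties:
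\begin{enumerate}
\item[(i)] $\lambda_-\ne0$ and $\chi\neq0$;
\item[(ii)] if $\bS$ is not dominated along $\sigma$, then $\chi=\lambda_+$ and $\sigma$ is chaotic for $\tilde\bS$.
\end{enumerate}
Replacing $\bS$ by $e^t\bS$ adds $t$ to every exponent. So (i) is residual, by Lemma~\ref{lem:KU}. Property (ii) is residual by Theorem~\ref{thm:main}(b) and Lemmas~\ref{lem:equal} and~\ref{lem:KU}.

Let $\bS\in\mathcal R$. If $\lambda_-<0<\chi$, then $\sigma$ is chaotic, directly from the definitions. If $\chi<0$, some nonzero trajectory tends to zero. If $\lambda_->0$, Lemma~\ref{lem:BC} excludes chaos. Hence $\sigma$ is chaotic for $\bS$ if and only if $\lambda_-<0<\chi$. Statement (1) now follows from Lemma~\ref{lem:domchi}, and statement (2) from (ii).

Suppose that $\sigma$ has letter frequencies. Since $\|P_n\|_{\co}\le\Delta_n\le\|P_n\|$, every system in $\G$ satisfies
\begin{equation}\label{eq:delta}
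\lambda_{\co}\le\delta\le\lambda_-,\qquad\text{where}\quad\delta=\lim_{n\to\infty}\frac{\log\Delta_n}n=\frac12\sum_kp_k\log\det S_k .
\end{equation}
So the condition in (1) never holds. If $\bS\in\mathcal R$ is not dominated, then $\sigma$ is chaotic for $\tilde\bS$, and Lemma~\ref{lem:BC} applied to $\tilde\bS$ gives $\lambda_--\delta\le0$. Thus $\lambda_-=\delta$, and (3) follows from (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
Suppose that $\sigma$ has letter frequencies. We may assume that it is not eventually periodic, since otherwise the set in question is empty. Define $\delta$ by \eqref{eq:delta}. The systems with $\delta=0$ form a null set, and Lemma~\ref{lem:BC} excludes chaos when $\delta>0$.

Let $\bS$ be separated, with $\delta<0$. By Lemmas~\ref{lem:inner} and~\ref{lem:tempered}, for almost every $t$ the system $R_t\bS$ has a nonzero trajectory of size $O(n\Delta_n)$. This trajectory tends to zero, so $\sigma$ is not chaotic for $R_t\bS$. Rotations do not change $\delta$. By Lemma~\ref{lem:KU}, the systems with $\delta<0$ for which $\sigma$ is chaotic form a null set.

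Now suppose that some letter $k$ has no frequency. Choose $\beta$ strictly between the lower and upper limits of $\pi_n=\frac1n\#\{i\le n:\sigma(i)=k\}$. Take $S_k=e^{1-\beta}\mathrm{Id}$, and $S_j=e^{-\beta}\mathrm{Id}$ for $j\ne k$. Given $\varepsilon>0$, all systems sufficiently close to this one satisfy
\[
\pi_n-\beta-\varepsilon\le\frac1n\log\|P_n\|_{\co}\le\frac1n\log\|P_n\|\le\pi_n-\beta+\varepsilon\qquad(n\ge1).
\]
For small $\varepsilon$ they have $\lambda_-<0<\lambda_{\co}$, so $\sigma$ is chaotic for all of them.
\end{proof}

Category and measure can give opposite answers for the same law.

\begin{example}\label{ex:sparse}
Let $K=2$ and
\begin{equation}\label{eq:law}
\sigma=1^{1!}\,2^{1}\;1^{2!}\,2^{2}\;1^{3!}\,2^{3}\cdots1^{j!}\,2^{j}\cdots,
\end{equation}
where exponents denote repetition. The letter frequencies are $p_1=1$ and $p_2=0$. Let $\mathcal U\subset\G$ be the nonempty open set on which $\det S_1<1<\rho(S_1)$ and $S_2$ has nonreal eigenvalues.

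The runs of the letter $2$ exclude domination on $\mathcal U$. The part of $\sigma$ that precedes the run $1^{j!}$ has length $o(j!)$, so $\lambda_+\ge\log\rho(S_1)>0$. By Theorem~\ref{thm:GL}(3), $\sigma$ is chaotic for a residual subset of $\mathcal U$. By Theorem~\ref{thm:measure}, it is nonchaotic for almost every system in $\mathcal U$.
\end{example}

\subsection{Higher dimensions}

Let $s_1\ge\dots\ge s_d$ denote singular values. In dimension $d$, a system is dominated along $\sigma$ if, for some index $1\le i<d$ and some $c>0$ and $\tau>1$,
\[
s_i(P_{m,n})\ge c\,\tau^{n-m}s_{i+1}(P_{m,n})\qquad\text{for all }0\le m\le n .
\]
The next proposition shows that the restriction to the plane in Theorem~\ref{thm:main} is necessary.

\begin{prop}\label{prop:high}
Let $d\ge3$, and let $\sigma$ be the law \eqref{eq:law}. There is a nonempty open set of systems in $\mathrm{SL}(d,\R)^2$ that are not dominated along $\sigma$ and for which $\sigma$ is not chaotic.
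\end{prop}

\begin{proof}
List eigenvalues in order of decreasing modulus. Require that $S_1$ have a nonreal conjugate pair in positions $(i,i+1)$ for every even $i<d$, and that $S_2$ have such a pair for every odd $i<d$. Require also that neither matrix have any other coincidence of moduli, and that $\rho(S_1)>\rho(S_1^{-1})$. These conditions are open. They can all be met: since $d\geq3$, the last one holds when the first eigenvalue of $S_1$ is large and the other $d-1$ have nearly equal moduli.

All powers of $S_1$ and of $S_2$ occur among the $P_{m,n}$. Moreover, $s_i(A^r)^{1/r}$ tends to the modulus of the $i$th eigenvalue of $A$, by the spectral radius formula for exterior powers. So domination fails for every index $i$.

Given $n$, let $1^{j!}$ be the last run of the letter $1$ that is completed by time $n$, and put $a=j!$. Then $P_n=S_1^{b}\,W S_1^{a}\,W'$, where $b\ge0$ and $W,W'$ are products of $o(n)$ factors. In particular $a+b=n-o(n)$. We have both
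\[
\|P_n\|\ge e^{-o(n)}\|S_1^b\|\,\|S_1^a\|_{\co}
\qquad\text{and}\qquad
\|P_n\|\ge e^{-o(n)}\|S_1^b\|_{\co}\|S_1^a\| .
\]
Since $S_1$ is diagonalizable over $\mathbb C$, there is $c'>0$ with $\|S_1^r\|\,\|S_1^r\|_{\co}\ge c'\bigl(\rho(S_1)/\rho(S_1^{-1})\bigr)^r$ for all $r\ge0$. Multiplying the two estimates gives
\[
\lambda_-\ge\frac12\log\frac{\rho(S_1)}{\rho(S_1^{-1})}>0 .
\]
By Lemma~\ref{lem:BC}, $\sigma$ is not chaotic.
\end{proof}

\section{Concluding remarks}

For each prescribed switching law we have described, up to a meagre set, the planar systems of positive determinant that make it chaotic. Two properties of the law alone can be read off from the systems. The law fails to be eventually periodic exactly when chaos and domination together are generic in $\G_1$. It fails to have letter frequencies exactly when chaos has positive measure in $\G$.

Our results give no chaotic system when the dominated systems are residual and the law has letter frequencies. In particular, we do not know whether every law that is not eventually periodic is chaotic for some system. Corollary~\ref{cor:powers} settles this only for laws that contain all powers of some word. We have also left aside matrices of negative determinant, which act antiholomorphically on the disc, so that the construction of Section~\ref{sec3} does not apply to them.

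\end{document}
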